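# The Limits of Cooperation in Kernel Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cooperative bandit problem, the network decides which earlier outcomes can influence each decision. We determine the minimax group regret of kernelised contextual bandits, up to logarithmic factors, for every kernel of rank at least two and every pattern of communication. Decision sets are arbitrary but fixed in advance. The rate is one formula combining the information gain of the kernel with a combinatorial profile of the order in which information travels. It covers static, directed and time-varying graphs, arbitrary delays, and asynchronous agents. A single decentralized algorithm attains it without knowing the pattern. We also disprove a conjecture of Dubey and Pentland: eagerly pooling neighbors' observations can miss the conjectured independence-number rate by a factor $V^{1/2-o(1)}$ on $V$ agents.

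## 1 Introduction

In the cooperative contextual bandit, $V$ agents on a graph $\mathcal G$ act for $T$ rounds. In round $t$, agent $v$ chooses $x_{v,t}$ from a decision set $\mathcal D_{v,t}$ and observes
$$y_{v,t}=f(x_{v,t})+\varepsilon_{v,t},$$
where $f$ lies in a reproducing kernel Hilbert space (RKHS). Messages cross one edge per round, so agents hold different information. The basic question is how much regret this forces on the group.

Dubey and Pentland (2020) studied messages that are dropped after $\gamma$ hops. They proved a per-agent regret of $\widetilde O(\Upsilon\sqrt{\bar\chi(\mathcal G_\gamma)T/V})$, where $\Upsilon$ is the information gain and $\bar\chi(\mathcal G_\gamma)$ is the clique cover number of the $\gamma$th power of $\mathcal G$. They asked for lower bounds describing the limits of cooperation. They also conjectured that, for linear rewards, using every observation on arrival gives $\widetilde O(\sqrt{(\gamma+\alpha(\mathcal G_\gamma))T/V})$, where $\alpha$ is the independence number.

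The same question arises for batched, delayed, federated and asynchronous bandits, which have been analyzed separately. Each of these models arranges the arm pulls in a partial order, in which one pull precedes another if its outcome can arrive in time to affect it.

**Contributions.** We solve the problem for all partial orders. Call a set of pulls *$n$-thin* if each member has fewer than $n$ predecessors in the set. Let $a(n,k)$ be the largest size of a union of $k$ such sets. Theorems 1 and 2 show that the minimax group regret is
$$\widetilde\Theta\left(\sup_{n\ge1}\ \max_{1\le k\le\lceil\Upsilon(n)\rceil}a(n,k)\sqrt{\frac{\Upsilon(n)}{nk}}\right).$$
This holds at every horizon, with no additive burn-in term. The main tool is a potential lemma for partial orders, which replaces the elliptical potential lemma.

We then evaluate the formula for every static graph, for periodic synchronization, and for asynchronous agents. For Matérn kernels on lattices, the regret has three phases, determined jointly by the smoothness of the kernel and the dimension of the lattice.

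Finally, Theorem 3 refutes the conjecture on eager estimation. The counterexample applies to every algorithm that only pools its neighbors' sufficient statistics.

## 2 Preliminaries

**Notation.** Let $K$ be a kernel on a set $\mathcal X$, with RKHS $\mathcal H$, feature map $\phi$, and $\sup_xK(x,x)=1$. A *measure* $w$ is always nonnegative and finitely supported on $\mathcal X$. Its mass is $|w|$, and $\Sigma(w)=\sum_xw(x)\phi(x)\phi(x)^\top$. We write $\|u\|_A^2=\langle u,Au\rangle$. The constant
$$\Delta=\sup_{x,x'}\operatorname{dist}\big(\phi(x),\mathbb R\phi(x')\big)\le1$$
is positive whenever $\dim\mathcal H\ge2$. The ball of radius $i$ about a vertex $v$ of $\mathcal G$ is $\mathcal N_i(v)$.

**Problem Setup.** A *causal order* is a strict partial order $(\mathcal P,\prec)$ on $N\ge2$ pulls. Pull $e$ has a nonempty decision set $\mathcal D_e\subseteq\mathcal X$ of size at most $M$. Its action $x_e\in\mathcal D_e$ may depend on $\mathcal D_e$, on fresh randomness, and on everything observed or computed at pulls $e'\prec e$. The reward is $y_e=f(x_e)+\varepsilon_e$, where $\|f\|\le1$ and the noises are independent and 1-sub-Gaussian.

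The order and the decision sets are fixed before play. The group regret is
$$\mathcal R=\sum_{e\in\mathcal P}\Big(\max_{x\in\mathcal D_e}f(x)-f(x_e)\Big).$$
The minimax regret $\mathcal R^*(\mathcal P)$ is the infimum over algorithms of the supremum of $\mathbb E\mathcal R$ over $f$, the decision sets and the noise laws. We take $M\ge N$. The notation $\widetilde\Theta$ hides $\Delta$ and powers of $\log(MN)$.

**Definition 1 (Information Gain).** For real $n\ge0$, let $\Upsilon(n)=\sup_{|w|\le n}\log\det(I+\Sigma(w))$.

This function is continuous, concave and nondecreasing, and $\log(1+n)\le\Upsilon(n)\le n$. In particular, $\Upsilon(n)/n$ is nonincreasing. At integers it is within a constant factor of the usual maximum information gain (Appendix C).

## 3 Cooperation on a Causal Order

### 3.1 Measuring the Order

**Definition 2 (Profile).** For real $n\ge1$, a set $U\subseteq\mathcal P$ is *$n$-thin* if every $e\in U$ has fewer than $n$ predecessors in $U$. Let $a(n,k)$ be the largest size of a union of $k$ sets that are $n$-thin, with $a(n,0)=0$. Define
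$$\Psi=\sup_{n\ge1}\ \max_{1\le k\le\lceil\Upsilon(n)\rceil}a(n,k)\sqrt{\frac{\Upsilon(n)}{nk}}.$$

Subsets of thin sets are thin. So the $k$ sets can be taken disjoint, and $a(n,k)/k$ is nonincreasing in $k$. Since $\mathcal P$ is $N$-thin, the supremum can be restricted to $n\le N$, and
$$\Psi\ge\sqrt{N\Upsilon(N)}\ge1.\tag{1}$$

The formula describes an adversary. With $n$ samples, about $\Upsilon(n)$ directions of $\mathcal H$ can be resolved. The adversary splits them into $k$ multi-armed bandits with gap $\sqrt{\Upsilon(n)/(nk)}$, each of which takes $n$ samples to solve. It offers each bandit only on an $n$-thin set, where no pull has seen enough to solve it. We show that no adversary does substantially better.

The following lemma connects thin sets to learning. Attach a measure $\mu_e$ to each pull, and put $\omega_e=\sum_{e'\prec e}\mu_{e'}$.

**Lemma 1 (Potential Lemma for Partial Orders).** *Let $\Phi$ be a concave, nondecreasing function from measures to $[0,\Gamma]$. For $n\ge1$ and $m>0$, at most $a(n,\lfloor2\Gamma/m\rfloor)$ pulls satisfy*
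$$\Phi(\omega_e+n\mu_e)\ge\Phi(\omega_e)+m.$$

### 3.2 Causal Kernel Elimination

An optimistic agent explores whenever it is uncertain, which is wasteful when many concurrent pulls share that uncertainty. Our algorithm explores with a calibrated probability and accepts that some estimates will be wrong. Lemma 1 bounds both the explorations and the errors.

**Levels.** Put $L=\lceil\log_2N\rceil+3\ge4$, $\ell=\log(4MN)\ge2$, and
$$\tau_s=4^{1-s},\qquad \eta_s=18L^2\sqrt{\ell\tau_s},\qquad\lambda_j=2^j\ell\quad(0\le j<L).$$
Let $S$ be the largest $s$ with $\tau_s\ge\Upsilon(N)/N$. Then $1\le S\le L$ and $\tau_S\ge1/N$. Fix a level $s\le S$, write $\tau=\tau_s$, and set
$$n_j=\min\{n\ge1/\tau:\ \Upsilon(n)\le\lambda_j\tau n/2\}.\tag{2}$$
The value $n=N$ is feasible, so $N\ge n_0\ge n_1\ge\dots\ge1/\tau$.

**Exploring at Every Scale.** At this level, a pull has a set $\mathcal D$ of surviving actions. It also knows the sum $\omega$ of the level-$s$ measures announced by its predecessors. For each $j$, it forms $A_j=\lambda_jI+\Sigma(\omega)$ and computes
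$$\nu_j\in\operatorname*{arg\,max}_{\nu\text{ supported on }\mathcal D}\Big\{\log\det\big(I+A_j^{-1}\Sigma(\nu)\big)-\tau|\nu|\Big\}.\tag{3}$$
If $|\nu_j|<1/(2\tau)$, it resets $\nu_j$ to zero. Its exploration measure is
$$\mu=\sum_{j=0}^{L-1}\frac{\nu_j}{\max\{n_j,|\nu_j|\}},\qquad|\mu|\le L.\tag{4}$$

**Estimating Across Scales.** Let $r_j(x)=A_j(A_j+\Sigma(\nu_j))^{-1}\phi(x)$, and define
$$h(x)=A_0^{-1}r_0(x)+\sum_{j=0}^{L-2}A_j^{-1}\big(r_{j+1}(x)-r_j(x)\big),\qquad \hat f(x)=L\sum_{e'}y_{e'}\langle h(x),\phi(x_{e'})\rangle.\tag{5}$$
The last sum is over the predecessors that explored at level $s$. This estimator splits $\phi(x)$ into pieces and applies a different ridge parameter to each.

> **Algorithm 1: Causal-KernelElim, at pull $e$**
>
> 1. Set $\mathcal D^1=\mathcal D_e$.
> 2. For $s=1,\dots,S$, compute $\mu^s$ and $\hat f^s$ on $\mathcal D^s$ by (3)–(5), and set
> $$\mathcal D^{s+1}=\{x\in\mathcal D^s:\hat f^s(x)\ge\max\nolimits_{\mathcal D^s}\hat f^s-2\eta_s\}.$$
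> 3. Draw a label $s_e$ uniformly from $\{1,\dots,S\}$.
> 4. Play each $x\in\mathcal D^{s_e}$ with probability $\mu^{s_e}(x)/L$; this is *exploring at level $s_e$*. With the remaining probability, play any point of $\mathcal D^{S+1}$.
> 5. Announce $s_e$ and $\mu^{s_e}$. If the pull explored, also announce $(x_e,y_e)$.

Announcements are forwarded to all successors, and ties are broken by a fixed rule. The algorithm needs $K$, $N$ and $M$, but no knowledge of $\mathcal P$.

**Theorem 1 (Upper Bound).** *There is a universal constant $C$ such that, for every kernel and every causal order, Algorithm 1 satisfies*
$$\mathbb E\mathcal R\le CL^6\sqrt{\log(4MN)}\;\Psi.$$

**Theorem 2 (Lower Bound).** *For every kernel and every causal order,*
$$\mathcal R^*(\mathcal P)\ge\frac{\Delta}{256\log(1+N)}\;\Psi.$$
*This holds with Gaussian noise, even if the agents share a random seed and know $\mathcal P$ and all decision sets in advance.*

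Hence $\mathcal R^*(\mathcal P)=\widetilde\Theta(\Psi)$. For a single agent, $\mathcal P$ is a chain and $a(n,k)=\min\{N,k\lceil n\rceil\}$. The formula then gives the familiar rate $\sqrt{N\Upsilon(N)}$.

**Remark 1 (Protocols).** Any reward-independent schedule of transmissions defines a causal order, in which $e'\prec e$ when a chain of messages can carry $y_{e'}$ to $e$. Theorem 2 applies whatever those messages contain. Random delays and link failures that are independent of play are covered by conditioning on them.

**Remark 2 (Continuum Arms).** Suppose $\mathcal X\subset\mathbb R^d$ is bounded and $\phi$ is Hölder continuous. Replacing each decision set by a $1/N$-net in $\mathcal H$ adds at most 1 to the regret and gives $\log M=O(d\log N)$. For fixed $d$, the characterization therefore holds for arbitrary decision sets. This includes the RBF and Matérn kernels.

**Remark 3 (Network Contexts).** Theorem 1 covers agents with different reward functions $F(\cdot,z_v)$ through the product kernel of Dubey and Pentland. Theorem 2 requires that any point can be offered at any pull, so it need not apply when each agent is tied to its own $z_v$.

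## 4 Extensions

***Static Graphs.*** When messages cross one edge per round and are never dropped, $(u,s)\prec(v,t)$ exactly when $t-s\ge\max\{1,d_{\mathcal G}(u,v)\}$. The time agent $v$ needs to collect $n$ observations is
$$t_v(n)=\min\Big\{t\ge1:\sum_{i=1}^t|\mathcal N_i(v)|\ge n\Big\}.$$

**Corollary 1.** *For every undirected graph, kernel and horizon,*
$$\mathcal R^*=\widetilde\Theta\left(\sup_{n\ge1}\ \max_{1\le k\le\lceil\Upsilon(n)\rceil}\sqrt{\frac{\Upsilon(n)}{nk}}\ \sum_v\min\{T,k\,t_v(n)\}\right).$$
*Moreover, Algorithm 1 has per-agent regret $\widetilde O\big(\sqrt{\Upsilon(VT)}\,(\sqrt{\alpha(\mathcal G_\gamma)T/V}+\gamma)\big)$ for all $\gamma\ge1$ simultaneously.*

For the Matérn kernel of smoothness $\nu>1/2$ on $[0,1]^d$, we have $\Upsilon(n)=\widetilde\Theta(n^\beta)$ with $\beta=d/(2\nu+d)$ (Vakili et al., 2021). For such kernels, the geometry of the network changes the exponent of the regret.

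**Corollary 2.** *Let $\mathcal G$ be a torus $\mathbb Z_m^q$ with $q$ fixed. Let $\Upsilon(n)=\widetilde\Theta(n^\beta)$ with $0<\beta<1$, and put $\zeta=\beta+1/(q+1)$. Then*
$$\frac{\mathcal R^*}{V}=\widetilde\Theta\Big(T^{\frac{1+\beta}2}V^{-\frac{1-\beta}2}+T^\kappa\Big),\qquad\kappa=\begin{cases}0,&\zeta\le1/2,\\1-1/(2\zeta),&1/2\le\zeta\le1,\\1-(1-\beta)(q+1)/2,&\zeta\ge1.\end{cases}$$

The first term is the rate of a centralized learner. The second is a floor that no number of additional agents can lower.

***Periodic Synchronization.*** Suppose the agents work alone and share everything after every $H$ rounds, where $H$ divides $T$.

**Corollary 3.** *Here $a(n,k)=\Theta(\min\{VT,\,k(n+V\min\{n,H\})\})$. For the linear kernel on the unit ball of $\mathbb R^d$, with $2\le d\le VT$,*
$$\mathcal R^*=\widetilde\Theta\Big(\sqrt{dVT}+V\sqrt{\min\{d,H\}\min\{T,dH\}}\Big).$$

***Asynchronous Agents.*** Suppose one agent is active at each of $N$ steps. It pulls an arm and tells its neighbors all it knows, while inactive agents stay silent.

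**Corollary 4.** *Let $\alpha=\alpha(\mathcal G)\le N$. The maximum of $\mathcal R^*$ over activation sequences is $\widetilde\Theta(\sqrt{\alpha N\,\Upsilon(N/\alpha)})$.*

***Eager Estimation.*** Lemma 1 uses transitivity, which fails when raw observations are dropped after $\gamma$ hops. The next result shows how much this can cost.

Take $\gamma=1$ and the linear kernel. Call an algorithm *pooling* if each agent uses the observations $(x,y)$ made in its closed neighborhood only through the pairs $(xx^\top,yx)$, with their senders and times. This includes Eager-KernelUCB with any parameters, as well as the usual greedy and Thompson sampling rules.

**Theorem 3.** *There is a universal $c>0$ with the following property. For every prime $p$, put $d=p^{3(p-1)}$. There is a connected graph with $\alpha(\mathcal G)\le d$ and $V\ge d^{(p+1)/3}$ on which, for every $T\ge100d^2$, every pooling algorithm has*
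$$\mathbb E\mathcal R/V\ge c\sqrt T/d$$
*on some linear bandit in $\mathbb R^d$ with two actions per pull.*

As $p\to\infty$, this lower bound is $V^{-o(1)}\sqrt T$. For $T$ polynomial in $V$, the conjectured bound is $V^{-1/2+o(1)}\sqrt T$, even if it is allowed any polynomial dependence on $d$. The conjecture is therefore false.

## 5 Discussion and Related Work

***Cooperative Bandits.*** For context-free problems, graph-dependent bounds appear in Cesa-Bianchi et al. (2019) and Madhushani et al. (2021), and diameter-free bounds in Barnea et al. (2024). The activation model of Corollary 4 is adapted from Cesa-Bianchi et al. (2020). With changing decision sets, the adversary also chooses where and when each direction can be learned. This is the source of the parameter $k$.

***Partially Ordered Feedback.*** The causal order is due to Lamport (1978), and Woodworth et al. (2018) use dependency graphs to model parallel optimization. The closest result in scope is that of Gatmiry and Schneider (2024). They characterize full-information adversarial regret on known transitive feedback graphs through a convex program. Our problem has bandit feedback and a kernel, and our algorithm does not know the order.

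***Batches and Kernels.*** Han et al. (2020) and Chan et al. (2021) study batched contextual bandits. At $H=1$, Corollary 3 agrees with the lower bound of Han et al. For a single agent, the rate $\sqrt{N\Upsilon(N)}$ is due to Valko et al. (2013), and Ma and Scarlett (2026) prove a nearly matching lower bound for general kernels.

***Techniques.*** The separation into levels comes from Auer (2002). Regularized designs, with estimates built on the expected design matrix, appear in Camilleri et al. (2021). The telescoping in (5) is the device behind the fundamental lemma of real interpolation (Bergh and Löfström, 1976). The numbers $a(1,k)$ are those of Greene and Kleitman (1976). The ball selection for Corollary 1 follows Mettu and Plaxton (2003). The graph in Theorem 3 and its polynomial representation come from Frankl and Wilson (1981).

## 6 Conclusion

Up to logarithms, a communication pattern affects minimax regret only through its profile $a(n,k)$, and a kernel only through its information gain. Several questions remain open. We have not optimized the logarithms or the message sizes. For the linear kernel with exponentially many actions, our bounds differ by $\sqrt d$. Finally, decision sets that react to past rewards need different methods, already for one agent (Jin, 2026).

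## Appendix A: Regret Bound for Causal-KernelElim

### A.1 Counting Pulls

**Proof of Lemma 1.** For integers $i\ge0$, let $U_i$ consist of the pulls that satisfy the inequality and have $im/2\le\Phi(\omega_e)<(i+1)m/2$. If $U_i$ is nonempty, then $im/2+m\le\Gamma$. So at most $\lfloor2\Gamma/m\rfloor$ of these sets are nonempty, and it suffices to show that each is $n$-thin.

Suppose $e\in U_i$ has a set $Q$ of at least $n$ predecessors in $U_i$. Put $\bar\mu=\sum_{e'\in Q}\mu_{e'}$, and let $e_0$ be minimal in $Q$. Every predecessor of $e_0$ precedes $e$ and lies outside $Q$. Hence
$$\Phi(\omega_e-\bar\mu)\ge\Phi(\omega_{e_0})\ge im/2.$$
By concavity, monotonicity and transitivity,
$$\Phi(\omega_e+\bar\mu)\ge\frac1{|Q|}\sum_{e'\in Q}\Phi(\omega_e+|Q|\mu_{e'})\ge\frac1{|Q|}\sum_{e'\in Q}\Phi(\omega_{e'}+n\mu_{e'})\ge im/2+m.$$
Averaging the two bounds and using concavity gives $\Phi(\omega_e)\ge(i+1)m/2$, a contradiction. ∎

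**Lemma 2.** *For $n\ge1$ and $0\le z\le8$, we have $a(n,\lfloor z\Upsilon(n)\rfloor)\le\Psi\sqrt{8zn}$.*

**Proof.** Put $k=\lfloor z\Upsilon(n)\rfloor$ and $k_0=\lceil\Upsilon(n)\rceil$. If $k\le k_0$, Definition 2 gives $a(n,k)\le\Psi\sqrt{zn}$. Otherwise,
$$a(n,k)\le\frac k{k_0}a(n,k_0)\le\frac{\Psi k\sqrt n}{\sqrt{k_0\Upsilon(n)}}\le\Psi z\sqrt n\le\Psi\sqrt{8zn}.\qquad∎$$

### A.2 Analysis of One Level

Let $\xi_e$ be the independent random variable used in Step 4. Let $\mathcal F_s$ be generated by all labels and by the pairs $(\xi_e,\varepsilon_e)$ with $s_e<s$.

By induction on $s$, all sets $\mathcal D_e^s$ are $\mathcal F_s$-measurable. Indeed, these sets and the labels determine the level-$s$ measures and vectors $h(x)$, by induction along $\prec$. The level-$s$ estimates are then $\mathcal F_{s+1}$-measurable, and so are the sets $\mathcal D_e^{s+1}$. Given $\mathcal F_s$, the pairs $(\xi_e,\varepsilon_e)$ with $s_e=s$ are independent and keep their original laws.

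Fix $s$. Let $\mu_e$ be the announced measure if $s_e=s$, and zero otherwise. The measure $\omega$ used by pull $e$ is then the $\omega_e$ of Lemma 1. Write $\Sigma_j=\Sigma(\nu_j)$.

**Lemma 3 (Designs).** *At every pull, $\nu_{L-1}=0$, and for every $j$,*
$$\max_{x\in\mathcal D}\|\phi(x)\|^2_{(A_j+\Sigma_j)^{-1}}\le2\tau,\qquad\log\det(I+A_j^{-1}\Sigma_j)\ge\tau|\nu_j|.$$

**Proof.** A maximizer of (3) exists because $\mathcal D$ is finite and the objective tends to $-\infty$ with $|\nu|$. Comparison with $\nu=0$ gives the second inequality, which also holds after a reset. Its left side is at most $|\nu_j|/\lambda_j$, and $\lambda_{L-1}>N\ge1/\tau$. Hence $\nu_{L-1}=0$.

Before the reset, first-order optimality gives $\|\phi(x)\|^2_{(A_j+\Sigma_j)^{-1}}\le\tau$ on $\mathcal D$, with equality on the support of $\nu_j$. Thus $\operatorname{tr}((A_j+\Sigma_j)^{-1}\Sigma_j)=\tau|\nu_j|$. If a reset occurs, this trace is below $1/2$. Then $\Sigma_j\preceq A_j$, so $\|\phi(x)\|^2_{A_j^{-1}}\le2\tau$. ∎

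**Lemma 4 (Exploration).** *In every realization, $\sum_e|\mu_e|\le8L^2\Psi/\sqrt\tau$.*

**Proof.** Fix $j$ and define
$$\Phi(\omega)=\max_{0\le w\le\omega}\big\{\log\det(I+\Sigma(w)/\lambda_j)-\tau|w|/2\big\}.$$
This function is concave, nondecreasing and nonnegative. With $u=|w|/\lambda_j$, the expression in braces is at most $\Upsilon(u)-\lambda_j\tau u/2$. By (2), this is nonpositive for $u\ge n_j$. Hence $\Phi\le\Upsilon(n_j)$.

Let $w$ attain the maximum at $\omega_e$. Then $w+\nu_j$ is feasible at $\omega_e+\nu_j$, and $\lambda_jI+\Sigma(w)\preceq A_j$. Lemma 3 gives
$$\Phi(\omega_e+\nu_j)-\Phi(\omega_e)\ge\log\det(I+A_j^{-1}\Sigma_j)-\tau|\nu_j|/2\ge\tau|\nu_j|/2.\tag{6}$$

Group the pulls with label $s$ and $\nu_j\ne0$ according to $|\nu_j|\in[b,2b)$, where $b=2^i/(2\tau)$ and $i\ge0$. By (6), a nonempty group has $2^i/4\le\Upsilon(n_j)\le N$. So there are at most $L$ groups.

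For one group, put $n=\max\{n_j,2b\}$, so that $n\mu_e\ge\nu_j$. Apply Lemma 1 with $m=\tau b/2$ and $\Gamma=\Upsilon(n)$, and then Lemma 2 with $z=4/(\tau b)\le8$. The group has at most $\Psi\sqrt{32n/(\tau b)}$ members.

For each member, the $j$th term of (4) has mass at most $2b/n$. Since $b/n\le1/2$, the group contributes at most $8\Psi/\sqrt\tau$. Summing over the groups and over $j$ proves the lemma. ∎

Say that level $s$ *fails* at $e$ if $|\hat f^s(x)-f(x)|>\eta_s$ for some $x\in\mathcal D_e^s$.

**Lemma 5 (Errors).** *The expected number of pulls at which level $s$ fails is at most $18L^3\Psi/\sqrt\tau$.*

**Proof.** Failure at $e$ is determined by the predecessors of $e$, so it is independent of $s_e$. It therefore suffices to count failures at pulls with label $s$ and multiply by $S\le L$. Condition on $\mathcal F_s$.

*Exceptional pulls.* Define
$$\psi_j(\omega)=\min_{u\in\mathcal H}\big\{\lambda_j\|u\|^2+\|u-f\|^2_{\Sigma(\omega)}\big\}.$$
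As a minimum of nondecreasing affine functions of $\omega$, this is concave and nondecreasing. Taking $u=f$ shows that it lies in $[0,\lambda_j]$. Call $e$ *exceptional* if $|\mu_e|\ge1/2$, or if
$$\psi_j(\omega_e+n_j\mu_e)\ge\psi_j(\omega_e)+1\quad\text{for some }j\text{ with }n_j>1/\tau.\tag{7}$$

By Lemma 4, at most $16L^2\Psi/\sqrt\tau$ pulls are of the first kind. When $n_j>1/\tau$, continuity in (2) gives $2\lambda_j=z\Upsilon(n_j)$ with $z=4/(\tau n_j)\le4$. By Lemmas 1 and 2, each such $j$ accounts for at most $\Psi\sqrt{32/\tau}\le6\Psi/\sqrt\tau$ pulls. So at most $(16L^2+6L)\Psi/\sqrt\tau$ pulls are exceptional.

*Decomposition.* Fix a nonexceptional pull with label $s$ and a point $x\in\mathcal D_e^s$. Put $g_j=(A_j+\Sigma_j)^{-1}\phi(x)$. By Lemma 3,
$$\|g_j\|_{A_j}^2+\|g_j\|_{\Sigma_j}^2\le2\tau,\qquad r_j=A_jg_j=\phi(x)-\Sigma_jg_j,\qquad r_{L-1}=\phi(x).$$
Let $\delta_j=r_{j+1}-r_j$ for $j\le L-2$, so that $\phi(x)=r_0+\sum_j\delta_j$. We have
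$$\|\delta_j\|_{A_j^{-1}}\le4\sqrt\tau,\qquad|\langle\delta_j,u\rangle|\le2\sqrt\tau\,\|u\|_{\Sigma_j+\Sigma_{j+1}}\quad(u\in\mathcal H).\tag{8}$$
The first bound uses $\|r_j\|_{A_j^{-1}}\le\sqrt{2\tau}$ and $A_{j+1}\preceq2A_j$. The second uses $\delta_j=\Sigma_jg_j-\Sigma_{j+1}g_{j+1}$ and Cauchy–Schwarz.

*Bias.* The minimizer defining $\psi_j(\omega_e)$ is $u_j=A_j^{-1}\Sigma(\omega_e)f$. The conditional mean of $\hat f(x)$ is $\langle h(x),\Sigma(\omega_e)f\rangle$. Its bias is therefore
$$\langle r_0,u_0-f\rangle+\sum_j\langle\delta_j,u_j-f\rangle.$$
The first term equals $-\ell\langle g_0,f\rangle$, which has absolute value at most $\sqrt{2\ell\tau}$.

Since $|\mu_e|<1/2$, every $j$ has $|\nu_j|<n_j/2$. If $n_j=1/\tau$, then also $n_{j+1}=1/\tau$. The reset rule then gives $\nu_j=\nu_{j+1}=0$, so $\delta_j=0$.

Suppose instead that $n_j>1/\tau$. Completing the square and using that (7) does not hold,
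$$1>\psi_j(\omega_e+n_j\mu_e)-\psi_j(\omega_e)=\min_u\big\{\|u-u_j\|_{A_j}^2+\|u-f\|^2_{n_j\Sigma(\mu_e)}\big\}.$$
Also $\Sigma_j+\Sigma_{j+1}\preceq n_j\Sigma(\mu_e)$, because $n_{j+1}\le n_j$. Write $u_j-f=(u_j-u)+(u-f)$ for the minimizing $u$ and apply (8). This gives $|\langle\delta_j,u_j-f\rangle|\le6\sqrt\tau$. The total bias is at most $\sqrt{2\ell\tau}+6L\sqrt\tau\le2L^2\sqrt{\ell\tau}$.

*Fluctuation.* By (8) and $A_0\preceq A_j$, we have $\|h(x)\|_{A_0}\le Q$, where $Q=4L\sqrt\tau$. Write $\hat f(x)=\sum_{e'}c_{e'}y_{e'}$. Here $c_{e'}=L\langle h(x),\phi(x_{e'})\rangle$ if $e'\prec e$ explored at level $s$, and $c_{e'}=0$ otherwise. The summands are conditionally independent, and
$$|c_{e'}|\le LQ/\sqrt\ell,\qquad\sum_{e'}\mathbb Ec_{e'}^2=L\|h(x)\|^2_{\Sigma(\omega_e)}\le LQ^2.$$

Take $\theta=\pm\sqrt\ell/(LQ)$, so that $|\theta c_{e'}|\le1$. Use sub-Gaussianity, $|f|\le1$, and $e^z\le1+z+z^2$ for $z\le3/2$ to get
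$$\mathbb Ee^{\theta c_{e'}y_{e'}}\le\mathbb Ee^{\theta c_{e'}f(x_{e'})+\theta^2c_{e'}^2/2}\le\exp\big(\theta\,\mathbb E[c_{e'}y_{e'}]+3\theta^2\mathbb Ec_{e'}^2\big).$$
Thus $\mathbb Ee^{\theta(\hat f(x)-\mathbb E\hat f(x))}\le e^{3\ell}$. By Markov's inequality, the deviation exceeds $4\ell/|\theta|=16L^2\sqrt{\ell\tau}$ with probability at most $2e^{-\ell}$.

A union bound shows that the expected number of nonexceptional failures is at most $2MNe^{-\ell}\le1$. The lemma follows from (1) and $16L^2+6L+1\le18L^2$. ∎

### A.3 Proof of Theorem 1

Suppose no level below $s$ fails at $e$. Then an optimal action survives in $\mathcal D_e^s$, and every action in this set has regret at most $4\eta_{s-1}=8\eta_s$. For $s=1$ this holds because $8\eta_1\ge2$.

The surviving sets are nested. Considering the first level at which $e$ fails or explores, we find that its regret is at most
$$8\eta_{S+1}+\sum_{s=1}^S8\eta_s\big(\mathbf 1\{\text{level }s\text{ fails at }e\}+\mathbf 1\{e\text{ explores at level }s\}\big).$$

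By Lemmas 4 and 5, the indicators at level $s$ have expected sum over $e$ at most $(18L^3+8L)\Psi/\sqrt{\tau_s}$. So each of the at most $L$ levels contributes $O(L^5\sqrt\ell\,\Psi)$. Finally, $N\sqrt{\tau_{S+1}}\le\sqrt{N\Upsilon(N)}\le\Psi$, so the first term contributes $O(L^2\sqrt\ell\,\Psi)$. ∎

## Appendix B: Proof of Theorem 2

Assume $\Delta>0$. Fix $n\in[1,N]$ and $1\le k\le\lceil\Upsilon\rceil$, where $\Upsilon=\Upsilon(n)$. Put
$$\Lambda=8\log(1+N),\qquad\rho=\Upsilon/(4n)\le1/4,\qquad J=\lceil\Upsilon/\Lambda\rceil.$$

*Step 1: interpolation points.* We find points $z_0,\dots,z_J$ and functions $g_1,\dots,g_J$ with
$$g_i(z_{i'})=\mathbf 1\{i=i'\},\qquad\|g_i\|^2\le1/(\Delta^2\rho).\tag{9}$$

Choose $w$ with $|w|\le n$ and $\log\det(I+\Sigma(w))\ge\Upsilon/2$. Among subsets $Z$ of its support, maximize $\det(K_Z)/\rho^{|Z|}$. Here $K_Z$ is the Gram matrix, and the empty set has value 1.

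Adding a point multiplies the Gram determinant by the squared distance of its feature from the current span. By maximality, each feature in $Z$ has squared distance at least $\rho$ from the span of the others. Also, each feature in the support of $w$ has squared distance at most $\rho$ from the span of $\phi(Z)$.

Fischer's determinant inequality, applied to this span and its orthogonal complement, gives
$$\Upsilon/2\le|Z|\log(1+n)+n\rho.$$
Hence $|Z|\ge2\Upsilon/\Lambda$. If $|Z|\ge2$, then $|Z|-1\ge J$, and the dual basis of $\phi(Z)$ supplies (9).

Otherwise $J=1$. Choose $z_0,z_1$ with $\operatorname{dist}(\phi(z_1),\mathbb R\phi(z_0))\ge\Delta/2$. The dual vector $g_1$ has $\|g_1\|^2\le4/\Delta^2$, so (9) holds again.

*Step 2: the instance.* Let $k'=\min\{k,J\}$ and $m=\lfloor J/k'\rfloor\ge\Upsilon/(2\Lambda k')$. Choose disjoint blocks $B_1,\dots,B_{k'}\subseteq\{1,\dots,J\}$ of size $m$. Choose disjoint $n$-thin sets $U_1,\dots,U_{k'}$ of total size $a(n,k')$.

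Offer $\{z_0\}\cup\{z_i:i\in B_j\}$ at pulls in $U_j$, and $\{z_0\}$ at all other pulls. These sets have size at most $J+1\le N$. Use standard Gaussian noise and
$$f=\eta\sum_{j=1}^{k'}\sigma_jg_{I_j},\qquad\eta^2=\frac{\Delta^2\Upsilon}{8\Lambda nk'}\le\frac m{4n},$$
where the indices $I_j\in B_j$ and signs $\sigma_j$ are independent and uniform. By (9), $\mathbb E\|f\|^2\le1/(2\Lambda)$. Hence $\Pr(\|f\|>1)\le1/8$.

*Step 3: regret.* A pull $e\in U_j$ loses $\eta$ if $\sigma_j=1$ and $x_e\ne z_{I_j}$, or if $\sigma_j=-1$ and $x_e=z_{I_j}$. Otherwise it loses nothing.

Fix the other blocks. Let $P_{i,\sigma}$ be the law of the seed and the observations preceding $e$ when $(I_j,\sigma_j)=(i,\sigma)$. Let $P_0$ be the same law with the $j$th term of $f$ removed. The predecessors of $e$ are closed under taking predecessors, so the chain rule along a linear extension gives
$$\mathrm{KL}(P_0\|P_{i,\sigma})=\tfrac12\eta^2\,\mathbb E_0\,\#\{e'\prec e:x_{e'}=z_i\}.$$
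Since $U_j$ is thin, these counts sum to less than $n$ over $i\in B_j$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{\eta^2n/(4m)}\le1/4$.

For each $i$, the two losing events are complementary, so their average probability under $P_0$ is $1/2$. Therefore $e$ loses with probability at least $1/4$.

The regret never exceeds $\eta\,a(n,k')$. Discarding the event $\|f\|>1$, we find an admissible $f$ with expected regret at least $\eta\,a(n,k')/8$. Finally, $a(n,k')\ge(k'/k)a(n,k)$ and $k/k'\le\lceil\Lambda\rceil\le2\Lambda$. Thus
$$\frac{\eta\,a(n,k')}8\ge\frac{\Delta}{32\Lambda}\,a(n,k)\sqrt{\frac{\Upsilon}{nk}}.$$
Taking the supremum over $n$ and $k$ completes the proof. ∎

## Appendix C: Evaluating the Rate

**Information Gain.** Let $n$ be an integer, $|w|\le n$ and $F=\log\det(I+\Sigma(w))$. Start from $A=I$, and repeatedly add $\phi(x)\phi(x)^\top$ for the support point that maximizes $\sigma^2=\|\phi(x)\|_{A^{-1}}^2$. Concavity gives $F\le\log\det A+n\sigma^2$. While $\log\det A\le F/2$, each step therefore gains $\log(1+\sigma^2)\ge F/(4n)$. So $n$ points attain at least $F/4$.

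**Proof of Corollary 1.** Write $t_v=t_v(n)$ and $E=\sum_v\min\{T,kt_v\}$. We show that $E/(2L)\le a(n,k)\le7E$.

For a power of two $r\le T$, let $W_r=\{v:r\le\min\{t_v,T\}<2r\}$. The pulls of $W_r$ in any $r$ consecutive rounds form an $n$-thin set. Hence $a(n,k)\ge|W_r|\min\{T,kr\}$. There are at most $L$ values of $r$, which gives the lower bound.

For the upper bound, fix a set $\mathcal C$ of agents and a vertex $w$. An $n$-thin set contains at most
$$n+\sum_{u\in\mathcal C}\big(2d_{\mathcal G}(u,w)+1\big)\tag{10}$$
pulls of $\mathcal C$. To see this, choose among these pulls the $(v,t)$ that maximizes $\theta=t-d_{\mathcal G}(v,w)$. Every other such pull $(u,s)$ has $s\le\theta+d_{\mathcal G}(u,w)$. It precedes $(v,t)$ if $s<\theta-d_{\mathcal G}(u,w)$, and fewer than $n$ can do so.

Scan $W=\{v:kt_v\le T\}$ in increasing order of $t_v$. Make $v$ a *hub* if $\mathcal N_{t_v}(v)$ is disjoint from the balls of the earlier hubs. Every $v\in W$ is then within distance $2t_v$ of a hub.

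Inclusion of balls gives $t_w\le t_u+d_{\mathcal G}(u,w)$. So each hub $w$ satisfies
$$n\le\sum_{u\in\mathcal N_{t_w}(w)}\min\{t_w,\ t_w+1-d_{\mathcal G}(u,w)\}\le2\sum_{u\in\mathcal N_{t_w}(w)}\min\{T/k,t_u\}.$$
The balls are disjoint, so there are at most $2E/(kn)$ hubs. Assign each agent of $W$ to its nearest hub and apply (10):
$$a(n,k)\le T(V-|W|)+2E+5\sum_{v\in W}kt_v\le7E.$$

For the second claim, take as hubs a maximal independent set of $\mathcal G_\gamma$. Every agent is within distance $\gamma$ of one. Writing $\alpha=\alpha(\mathcal G_\gamma)$, (10) gives
$$a(n,k)\le\min\{N,k\alpha n\}+3k\gamma V\le\sqrt{Nk\alpha n}+3k\gamma V.$$
Hence $\Psi\le\sqrt{\alpha N\Upsilon(N)}+3\gamma V\sqrt{\lceil\Upsilon(N)\rceil}$. ∎

**Proof of Corollary 2.** On the torus, $\sum_{i\le t}|\mathcal N_i(v)|=\Theta(t\min\{t^q,V\})$. Hence $t_v(n)=\Theta(n/V+n^{1/(q+1)})$. Up to logarithms, we must maximize
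$$\min\{T,kt_v(n)\}\,n^{(\beta-1)/2}k^{-1/2}\qquad\text{over }n\ge1,\ 1\le k\le n^\beta.$$
The term $n/V$ gives the centralized rate, attained at $n=VT$ and $k=1$.

For the term $n^{1/(q+1)}$, optimizing over $k$ gives
$$\begin{cases}n^{\zeta-1/2},&n\le T^{1/\zeta},\\ \sqrt T\,n^{(\zeta-1)/2},&T^{1/\zeta}\le n\le T^{q+1},\\ T\,n^{(\beta-1)/2},&n\ge T^{q+1}.\end{cases}$$
In the three ranges of $\zeta$, the maximum is at $n=1$, $n=T^{1/\zeta}$ and $n=T^{q+1}$ respectively. It equals $T^\kappa$. ∎

**Proof of Corollary 3.** Consider the last period that a thin set meets. The set has fewer than $n$ pulls before that period, and at most $\min\{\lceil n\rceil,H\}$ pulls per agent within it.

Conversely, the pulls in $\lceil n/V\rceil$ consecutive rounds form a thin set. So do the pulls in at most $\lceil n\rceil$ rounds of one period. Tiling the horizon with such intervals proves the formula for $a(n,k)$.

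For the linear kernel, $\Upsilon(n)=d\log(1+n/d)=\widetilde\Theta(\min\{n,d\})$. The term $kn$ contributes $\widetilde\Theta(\sqrt{dVT})$. Put $d'=\min\{n,d\}$ and $H'=\min\{n,H\}$. After optimizing over $k$, the other term is of order $V\sqrt{(d'H'/n)\min\{T,d'H'\}}$. This is largest at $n=\max\{d,H\}$. ∎

**Proof of Corollary 4.** Pulls by equal or adjacent agents are comparable, so antichains have size at most $\alpha$. By Dilworth's theorem, $\mathcal P$ is a union of $\alpha$ chains. Thus $a(n,k)\le\min\{N,2\alpha nk\}$. Treating $n\le N/\alpha$ and $n>N/\alpha$ separately gives $\Psi\le\sqrt{2\alpha N\Upsilon(N/\alpha)}$.

Conversely, activate the members of a maximum independent set in turn. Then $\mathcal P$ is $(N/\alpha)$-thin, so $\Psi\ge\sqrt{\alpha N\Upsilon(N/\alpha)}$. ∎

## Appendix D: Proof of Theorem 3

We use the following case of the theorem of Frankl and Wilson (1981). *Let $p$ be prime. A family of $(p^2-1)$-subsets of a $p^3$-set has at most $\binom{p^3}{p-1}$ members if no two distinct members have intersection size congruent to $-1$ modulo $p$.*

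*The graph.* Put $r=p^2-1$. The agents are the $r$-subsets of $\{1,\dots,p^3\}$. Distinct agents $u,v$ are adjacent when $|u\cap v|\equiv-1\pmod p$. Then $\alpha(\mathcal G)\le d$ and $V\ge(p^3/r)^r\ge d^{(p+1)/3}$.

Two sets that differ by one swap have a common neighbor: take $p-1$ points of their intersection and the remaining points outside their union. So the graph is connected.

*The features.* In $(\mathbb R^{p^3})^{\otimes(p-1)}=\mathbb R^d$, define
$$x_v=\Big(\frac{\mathbf 1_v}{\sqrt r}\Big)^{\otimes(p-1)},\qquad w_v=\bigotimes_{i=1}^{p-1}\frac{\sqrt r}{p^2-ip}\Big(\mathbf 1_v-\frac{ip-1}r\mathbf 1\Big).$$
Then $\|x_v\|=1$. Each factor of $w_v$ has norm at most $p^{3/2}$, so $\|w_v\|\le\sqrt d$. Moreover,
$$\langle w_v,x_u\rangle=\prod_{i=1}^{p-1}\frac{|u\cap v|-(ip-1)}{p^2-ip}.$$
This equals 1 if $u=v$, and 0 if $u$ is adjacent to $v$.

*The instance.* Always offer $\{x_v,-x_v\}$ to agent $v$. Let $f(x)=\langle\theta,x\rangle$, with standard Gaussian noise. Whichever sign agent $u$ plays, its statistics are $x_ux_u^\top$ and $(\langle\theta,x_u\rangle+\varepsilon')x_u$, where $\varepsilon'$ is the noise multiplied by that sign.

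Each sign is chosen before the noise of its round is drawn. So the variables $\varepsilon'$ are independent standard Gaussians, independent also of the agents' randomness. The law of agent $v$'s input therefore depends only on the means $\langle\theta,x_u\rangle$ for $u\in\mathcal N_1(v)$.

*The regret.* Draw $\theta$ from the centered Gaussian with covariance $I/T$, and fix $v$. Let $\theta'$ be the reflection of $\theta$ in $w_v^\perp$. It has the same law as $\theta$, and it gives every neighbor of $v$ the same mean.

Put $\varrho=1/\|w_v\|\in[d^{-1/2},1]$. Then $\langle\theta,x_v\rangle=X+Y$ and $\langle\theta',x_v\rangle=X-Y$, where $X$ and $Y$ are independent centered Gaussians with variances $(1-\varrho^2)/T$ and $\varrho^2/T$. Consider the reflection-invariant event
$$\sqrt T|X|\le\varrho/2,\qquad\varrho\le\sqrt T|Y|\le2\varrho,\qquad\|\theta\|\le1.$$
Its probability is at least $(0.35\varrho)(0.27)-d/T\ge\varrho/12$.

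On this event, the two means of agent $v$ have opposite signs and magnitude at least $\varrho/(2\sqrt T)$. The two laws of its input have KL divergence at most $T(2Y)^2/2\le8$. By the Bretagnolle–Huber inequality, in each round its error probabilities under $\theta$ and $\theta'$ sum to at least $e^{-8}/2$.

Hence the regret $\mathcal R_v$ of agent $v$ satisfies $\mathbb E[\mathcal R_v\mathbf 1\{\|\theta\|\le1\}]\ge c\varrho^2\sqrt T\ge c\sqrt T/d$. Averaging over $v$ yields a single $\theta$ in the unit ball with $\mathbb E\mathcal R/V\ge c\sqrt T/d$. ∎

## References

- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Barnea, I., Lancewicki, T., Mansour, Y. (2024). Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501.
- Bergh, J., Löfström, J. (1976). *Interpolation Spaces*. Springer.
- Camilleri, R., Katz-Samuels, J., Jamieson, K. (2021). High-dimensional experimental design and kernel bandits. *ICML*.
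- Cesa-Bianchi, N., Cesari, T., Monteleoni, C. (2020). Cooperative online learning: Keeping your neighbors updated. *ALT*.
- Cesa-Bianchi, N., Gentile, C., Mansour, Y. (2019). Delay and cooperation in nonstochastic bandits. *JMLR*.
- Chan, J., et al. (2021). Parallelizing contextual bandits. arXiv:2105.10590.
- Dubey, A., Pentland, A. (2020). Kernel methods for cooperative multi-agent contextual bandits. *ICML*.
- Frankl, P., Wilson, R. M. (1981). Intersection theorems with geometric consequences. *Combinatorica*.
- Gatmiry, K., Schneider, J. (2024). Adversarial online learning with temporal feedback graphs. arXiv:2407.00571.
- Greene, C., Kleitman, D. J. (1976). The structure of Sperner $k$-families. *J. Combin. Theory A*.
- Han, Y., et al. (2020). Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
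- Lamport, L. (1978). Time, clocks, and the ordering of events in a distributed system. *CACM*.
- Ma, C., Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Madhushani, U., Dubey, A., Leonard, N. E., Pentland, A. (2021). One more step towards reality: Cooperative bandits with imperfect communication. arXiv:2111.12482.
- Mettu, R. R., Plaxton, C. G. (2003). The online median problem. *SIAM J. Comput.*
- Vakili, S., Khezeli, K., Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Valko, M., Korda, N., Munos, R., Flaounas, I., Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. *UAI*.
- Woodworth, B., Wang, J., Smith, A., McMahan, B., Srebro, N. (2018). Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*.
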